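# Global Convergence of Learning Vector Quantization Characterizes the Euclidean Distance among Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Learning Vector Quantization (LVQ) can be run with any Bregman divergence. Its convergence theory treats all of them alike, but assumes that the prototypes stay bounded and keep returning to the domain of attraction of a stable equilibrium. We determine, for two equally likely classes, when these assumptions can be removed. With the squared Euclidean distance and one prototype per class, the unmodified algorithm converges almost surely from every initial condition, in every dimension, for every distribution that has a density and finite variance and satisfies a nondegeneracy condition. The limit is explicit and is always better than chance. For every other smooth Bregman divergence, and for every larger codebook, there is such a distribution on which the prototypes can oscillate forever. On the line, every other divergence can even lead to a limit that misclassifies nearly all the data.

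*Keywords:* learning vector quantization, Bregman divergences, global convergence, limit cycles

## 1. INTRODUCTION

Learning vector quantization (Kohonen, 1995) is one of the simplest online classifiers. Each observation attracts the nearest prototype if their labels agree, and repels it otherwise. The Euclidean distance is often replaced by a divergence adapted to the data (Mwebaze et al., 2011). Bregman divergences are the natural candidates, because the mean of a cluster remains its best representative (Banerjee et al., 2005).

Without repulsion, the Euclidean algorithm is online $k$-means, which descends the distortion and can be analyzed globally (So et al., 2022). With repulsion, less is known. Baras and LaVigna (1991) proved convergence to locally stable equilibria of the associated ordinary differential equation (o.d.e.), and proposed relabeling by majority vote to enlarge the set of good initial conditions. Mavridis and Baras (2020) extended the o.d.e. analysis to Bregman divergences, assuming that the iterates are bounded and visit a compact subset of a domain of attraction infinitely often. They concluded that the particular divergence does not affect convergence. Entire learning curves are known for one prototype per class, but for spherical Gaussian classes and in the limit of infinite dimension (Biehl et al., 2007; Straat et al., 2020).

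In this work, we ask *for which Bregman divergences LVQ converges when nothing is assumed about its trajectory*. For equally likely classes, the answer is the squared Euclidean distance alone, and only with one prototype per class. To our knowledge, the positive half (Theorem 4) is the first global almost sure convergence theorem for the unmodified supervised algorithm over a nonparametric family of distributions. The negative half (Theorem 5) covers the generalized Kullback-Leibler, Itakura-Saito and anisotropic Mahalanobis divergences.

The convergence proof rests on two observations. The random Euclidean update is injective, although it is discontinuous, which limits how fast the prototypes can escape. In addition, the variance of the noise can be combined with a potential for the decision threshold so that their destabilizing terms cancel. The first argument is in the spirit of the phase-volume arguments of Ruelle (1996) and Cheung and Piliouras (2019), and of the avoidance of saddle points in Lee et al. (2016).

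Section 2 states the problem and the tools. Section 3 proves global convergence, and Section 4 constructs the counterexamples. Section 5 discusses initialization, variants and limitations, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 LVQ with Bregman Divergences

Let $S\subseteq\mathbb R^d$ be open and convex, and let $\phi\in C^\infty(S)$ have a positive definite Hessian $H$. Its Bregman divergence is
$$d_\phi(x,\mu)=\phi(x)-\phi(\mu)-\nabla\phi(\mu)\cdot(x-\mu),$$
and $\nabla_\mu d_\phi(x,\mu)=-H(\mu)(x-\mu)$. We call $\phi$ *Euclidean* if $H$ is a constant multiple of the identity, and in that case we take $S=\mathbb R^d$.

Let $(X_t,Y_t)$, $t\ge1$, be independent copies of $(X,Y)\in S\times\{-1,1\}$. The prototypes $\mu_1,\dots,\mu_k$ have fixed labels $y_h\in\{-1,1\}$, and both labels occur. Their Voronoi cells for $d_\phi$ are denoted by $S_h$, with ties broken by index. When $X_{t+1}\in S_h$, the algorithm moves only $\mu_h$:
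$$\mu_h^{t+1}=\mu_h^t+\alpha_t\,y_hY_{t+1}\,H(\mu_h^t)(X_{t+1}-\mu_h^t).\tag{1}$$

**Assumption 1.** *The stepsizes are deterministic, positive and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.*

Throughout, the classes are equally likely and have densities $p_+,p_-$, and $\mathbb E|X|^2<\infty$. With $g=(p_+-p_-)/2$, the o.d.e. of (1) is
$$\dot\mu_h=\theta_h(\mu)=y_hH(\mu_h)\int_{S_h}(x-\mu_h)\,g(x)\,dx.\tag{2}$$

Let $\Delta=\mathbb E[YX]$, which is half the difference of the class means. For a unit vector $n$ and $b\in\mathbb R$, define
$$\psi(n,b)=\mathbb E\big[Y\,|n\cdot X-b|\big],\qquad A(n,b)=\mathbb E\big[Y\operatorname{sgn}(n\cdot X-b)\big].\tag{3}$$
Both functions are continuous, and $\partial_b\psi=-A$. The classifier $\operatorname{sgn}(n\cdot x-b)$ has error probability $(1-A)/2$. Since $\mathbb EY=0$,
$$|A(n,b)|\le2\,\mathbb P[\,|X|\ge|b|\,].\tag{4}$$
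When $\Delta\ne0$, we write $e=\Delta/|\Delta|$, $\psi(b)=\psi(e,b)$ and $A(b)=A(e,b)$.

**Definition 1** (Regular distribution). *A distribution as above is regular if $\Delta\neq0$ and every zero of $\psi(b)$ is simple, that is, $A(b)\ne0$ there.*

We have $\psi(b)\to\mp|\Delta|$ as $b\to\pm\infty$. For a regular distribution, $\psi$ therefore has finitely many zeros, and
$$\mathcal Z=\{b:\psi(b)=0,\ A(b)>0\}$$
is nonempty.

**Example 1.** *Two Gaussian densities with distinct means and arbitrary covariances form a regular distribution, and $\mathcal Z$ is a single point. Indeed, $A(b)$ is the difference of two Gaussian distribution functions. Either it never vanishes, or it vanishes once and changes sign, at an extremum of $\psi$ where $|\psi|>|\Delta|$.*

**Problem 1.** *Find all $\phi$ and $k$ for which (1) converges almost surely for every regular distribution, every initial condition, and all stepsizes satisfying Assumption 1.*

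### 2.2 Stochastic Approximation and Bifurcation

We write $\mathbb E_t$ for expectation given the past up to time $t$. In the next three statements, $a_t\ge0$ is a summable deterministic sequence, all processes are adapted, and the conditional expectations are finite.

**Theorem 1** (Robbins and Siegmund, 1971). *Let $V_t,D_t\ge0$. Almost surely on the event that $\mathbb E_tV_{t+1}\le(1+a_t)V_t+a_t-D_t$ for all large $t$, the sequence $V_t$ has a finite limit and $\sum_tD_t<\infty$.*

The original theorem allows random summable error terms, which absorb the finitely many exceptional times. Applying it to $\min(V_t,\lambda)$ gives the following.

**Corollary 1.1.** *Let $V_t\ge0$ and $\lambda>0$. Consider the event that $\liminf V_t=0$ and that, for all large $t$, $V_t<\lambda$ implies $\mathbb E_tV_{t+1}\le V_t+a_t$. Almost surely on this event, $V_t\to0$.*

**Corollary 1.2.** *Let $\mathcal K$ be compact and convex. Consider the event that, for all large $t$,*
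$$W_{t+1}=(1-\gamma_t)W_t+\gamma_tf_t+M_{t+1},\qquad\gamma_t\in[0,1],\quad f_t\in\mathcal K,$$
*with $|\mathbb E_tM_{t+1}|\le a_t(1+|W_t|)$ and $\mathbb E_t|M_{t+1}|^2\le a_t(1+|W_t|^2)$. Almost surely on this event, $W_t$ is bounded, and $\operatorname{dist}(W_t,\mathcal K)\to0$ if $\sum_t\gamma_t=\infty$.*

*Proof.* The function $\operatorname{dist}(\cdot,\mathcal K)^2$ is convex and has a Lipschitz gradient. Its values $V_t$ along $W_t$ thus satisfy $\mathbb E_tV_{t+1}\le(1-\gamma_t)V_t+Ca_t(1+V_t)$, and Theorem 1 applies. □

The next result is the standard lock-in property (Benaïm, 1999; Borkar, 2009). A *stable cycle* means a hyperbolic attracting periodic orbit.

**Theorem 2.** *Suppose that $X$ is bounded, that $\Gamma\subset S^k$ is a linearly stable equilibrium or a stable cycle of (2), and that $\theta$ is smooth near $\Gamma$. Let $\epsilon>0$. Under Assumption 1, if $\operatorname{dist}(\mu^0,\Gamma)$ and $\sum_t\alpha_t^2$ are small enough, then with probability at least $1-\epsilon$ the iterates stay in a compact subset of $S^k$ and their set of limit points is $\Gamma$.*

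*Proof.* Take a smooth strict Lyapunov function $L\ge0$ vanishing exactly on $\Gamma$ (Wilson, 1969), and a small level $\lambda>0$. While $L(\mu^t)<\lambda$, the steps are $O(\alpha_t)$ and
$$\mathbb E_tL(\mu^{t+1})\le L(\mu^t)+\alpha_t(\nabla L\cdot\theta)(\mu^t)+C\alpha_t^2.$$
By the maximal inequality, the level $\lambda$ is reached with probability at most $(L(\mu^0)+C\sum_t\alpha_t^2)/\lambda$. If it is not reached, Theorem 1 gives $L(\mu^t)\to0$. The limit set is invariant under (2) (Benaïm, 1999, Proposition 4.1 and Theorem 5.7), so it is all of $\Gamma$. □

**Theorem 3** (Hopf bifurcation; Kuznetsov, 2004, Chapters 3 and 5). *Let a smooth family of vector fields $\theta$, with parameter $\kappa$, vanish at $\mu^\circ$. Suppose that at $\kappa_c$ the Jacobian has simple eigenvalues $\pm\mathrm i\omega$, $\omega>0$, which cross the imaginary axis with nonzero speed, and that its other eigenvalues have negative real parts. Let $q$ and $p^*$ be right and left eigenvectors for $\mathrm i\omega$, with $p^*q=1$. The first Lyapunov coefficient has the form*
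$$l_1=\frac1{2\omega}\operatorname{Re}\,p^*D^3\theta(q,q,\bar q)+l_1',$$
*where $l_1'$ involves only first and second derivatives of $\theta$ at $\mu^\circ$. If $l_1<0$, then for $\kappa$ close to $\kappa_c$ on one side there is a stable cycle, which shrinks to $\mu^\circ$ as $\kappa\to\kappa_c$.*

## 3. GLOBAL CONVERGENCE WITH THE EUCLIDEAN DISTANCE

In this section, the distribution is regular, $\phi$ is Euclidean, and there are two prototypes $\mu_+,\mu_-$, indexed by their labels. By rescaling the stepsizes and restarting at a later time, we may assume that $H=I$ and $\alpha_0\le1/2$. Put
$$\beta_t=\frac{\alpha_t}2,\quad\tau_t=\sum_{j<t}\beta_j,\quad u=\frac{\mu_+-\mu_-}2,\quad c=\frac{\mu_++\mu_-}2,\quad z=(u,c),\quad\tilde z=(c,u).$$
For $u\neq0$, let $r=|u|$, $n=u/r$ and $b=n\cdot c$. The decision boundary is then $\{x:n\cdot x=b\}$.

In one-step formulas, $(X,Y)$ is the next observation and $s$ is the label of the winning prototype. Algorithm (1) becomes
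$$z_{t+1}=z_t+\beta_tY\big[(X,sX)-sz_t-\tilde z_t\big].\tag{5}$$
Let $A_t=\mathbb E_t[Ys]$, which equals $A(n_t,b_t)$ when $u_t\ne0$. Then
$$\mathbb E_tz_{t+1}=z_t+\beta_t(f_t-A_tz_t),\qquad f_t=(\Delta,\mathbb E_t[YsX]).\tag{6}$$
The difficulty is visible here. While the classifier is worse than chance, $A_t<0$, so the state can grow exponentially, and the noise grows with it.

### 3.1 Normalization

Define $Q_0=1$ and
$$Q_{t+1}=Q_t(1-2\beta_tYs)^{-1/2},\qquad N_t=1+\sum_{j<t}\beta_jQ_j,\qquad W_t=\frac{Q_tz_t}{N_t}.$$
Since $Q_{t+1}\le(1+2\beta_t)Q_t$, we have $Q_t\le2N_t$. The increments of $\log Q_t$ are $\beta_tYs+O(\beta_t^2)$. Hence, by martingale convergence,
$$\log Q_t-\sum_{j<t}\beta_jA_j\quad\text{converges almost surely.}\tag{7}$$

Let $\gamma_t=\beta_tQ_t/N_{t+1}\le2\beta_t$, which is known at time $t$. Multiplying (5) by $Q_{t+1}/N_{t+1}$ gives
$$W_{t+1}=(1-\gamma_t)W_t+\gamma_tY(X,sX)-\beta_t(1-\gamma_t)Y\tilde W_t+O\big(\beta_t^2(|W_t|+|X|)\big).$$
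The third term has conditional mean zero. Corollary 1.2 therefore applies with $\mathcal K=\{\Delta\}\times\{c:|c|\le\mathbb E|X|\}$. Since $\prod_{j<t}(1-\gamma_j)=1/N_t$, it shows that, almost surely,
$$\sup_t|W_t|<\infty,\qquad\text{and}\qquad N_t\to\infty\ \Longrightarrow\ \operatorname{dist}(W_t,\mathcal K)\to0.\tag{8}$$

We use (8) first to reduce the problem to random initial conditions. Suppose that the same prototype wins at every step. Then $s$ is constant and $\sum_t\beta_tY_{t+1}$ converges, so $Q_t$ has a finite positive limit. Thus $N_t\to\infty$, and $|u_t|\to\infty$ by (8). The winner then tends to infinity while the other prototype stays fixed. This is impossible, because observations fall in some fixed ball infinitely often. So both prototypes win at some time, almost surely.

Now fix the first $T$ labels and winners, with both prototypes among the winners. Then $z_T$ is a surjective affine function of $(X_1,\dots,X_T)$, and this vector has a density. Hence the law of $z_T$, restricted to the event that both prototypes have won, is absolutely continuous. By the Markov property, and letting $T\to\infty$, it suffices to prove convergence for Lebesgue-almost every initial state and every stepsize sequence.

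Accordingly, from now on $z_0$ is independent of the data and has a bounded, everywhere positive density.

### 3.2 A Volume Estimate

**Lemma 1.** *There is a constant $C$ such that, for all $t$ and all $K,q>0$,*
$$\mathbb E\Big[|A_t|\,\mathbb 1_{[Q_t|z_t|\le K,\ Q_t\le q]}\Big]\le CK^{2d-1}q.\tag{9}$$

*Proof.* We first show that the update for a fixed observation $(x,y)$ is injective. Let $\rho$ and $\rho'$ be the distances from $x$ to $\mu_y$ and $\mu_{-y}$ *after* the update. If $\mu_y$ won, then $\rho\le(1-\alpha_t)\rho'$. If $\mu_{-y}$ won, then $\rho'\le(1+\alpha_t)\rho$. Both inequalities hold only when $\rho=\rho'=0$, in which case both prototypes were already at $x$. Otherwise the new state identifies the winner, and the update for a given winner is an invertible affine map.

For fixed data, $z_0\mapsto z_t$ is therefore injective and piecewise affine, with Jacobian determinant $Q_t^{-2d}$. A change of variables gives, for every Borel function $f\ge0$,
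$$\mathbb E\big[f(z_t)\mathbb 1_{[Q_t\le q]}\big]\le Cq^{2d}\int f(z)\,dz.$$
Take $f(z)=|A(n,b)|\mathbb 1_{[|z|\le R]}$, and integrate first over the component $b$ of $c$ along $u$. By (4), $\int f\le CR^{2d-1}$.

On the part of the event in (9) where $2^{-i-1}q<Q_t\le2^{-i}q$, we have $|z_t|\le2^{i+1}K/q$. This part contributes at most $C(2^{-i}q)^{2d}(2^{i+1}K/q)^{2d-1}$. Summing over $i\ge0$ proves (9). □

We claim that $N_t\to\infty$ almost surely. On the opposite event, $\sum_j\beta_jQ_j<\infty$. Consequently $\liminf Q_t=0$, and $Q_t|z_t|=N_t|W_t|$ is bounded. Restrict further to the event that it is bounded by a given $K$.

For $q<1/3$, let $T_q$ be the first time at which $Q_t\le q$, and let $T_q'$ be the last earlier time at which $Q_t>3q$. As $q\to0$, both times tend to infinity, and dominated convergence gives
$$q\,\tau_{T_q}\le\sum_j\beta_j\min(q,Q_j)\to0.$$
By (7), $\sum_{T_q'<j<T_q}\beta_j|A_j|\ge\log3-o(1)$. Thus, for each $\epsilon>0$ and all small $q$,
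$$\sum_{j:\ \tau_{j+1}\le\epsilon/q}\beta_j|A_j|\,\mathbb 1_{[Q_j|z_j|\le K,\ Q_j\le3q]}\ge1.$$
By (9), this sum has expectation at most $3CK^{2d-1}\epsilon$. Fatou's lemma, followed by $\epsilon\to0$, shows that the event has probability zero. This proves the claim.

Now let $K_0=1+\mathbb E|X|/|\Delta|$ and
$$\mathcal C=\{z:\ r\ge|\Delta|/3,\ |c|\le K_0r\}.$$
Almost surely,
$$n_t\to e,\qquad z_t\in\mathcal C\ \text{ for all large }t,\qquad\liminf_t\beta_tr_t=0.\tag{10}$$
The first two statements follow from (8) and $Q_t\le2N_t$. For the third, note that $\beta_t/r_t\ge\gamma_t/|W_t|$, so $\sum_t\beta_t/r_t=\infty$. A positive lower bound on $\beta_tr_t$ would then contradict $\sum_t\beta_t^2<\infty$.

### 3.3 The Motion of the Threshold

Put $c_\perp=c-bn$ and
$$\varrho=r+\frac{|c_\perp|^2}r,\qquad v_t=\beta_t\varrho_t^2,\qquad\zeta_t=\beta_tr_t+|n_t-e|,\qquad\eta(b)=\frac1{1+b^2}.$$
The quantity $v_t$ measures the variance of the threshold $b_t$ per unit of $\tau_t$. On $\mathcal C$ we have $r\le\varrho\le Cr$ and $|b|\le Cr$.

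Both $b$ and $\varrho$ are positively homogeneous of degree one in $z$. We redefine them outside the cone $|c|\le2K_0r$ so that they remain homogeneous and are smooth away from the origin. By (10), this changes only finitely many $b_t$ and $\varrho_t$. The modified functions are Lipschitz. For an arbitrary increment $\xi$, the first-order Taylor remainder of $b$ is $O(|\xi|^2/|z|)$, and that of $\varrho^2$ is $O(|\xi|^2)$.

Suppose that $z_t\in\mathcal C$ and $\zeta_t\le1$, and omit the index $t$. We have $\nabla b=(c_\perp/r,\,n)$, so $\nabla b\cdot z=b$ and $\nabla b\cdot\tilde z=\varrho$. By (5), the increment $\delta=b_{t+1}-b_t$ satisfies $|\delta|\le C\beta(|X|+r)$ and
$$\delta=\beta Y\Big(|n\cdot X-b|+\frac{c_\perp\cdot X}r-\varrho\Big)+O\Big(\frac{\beta^2(|X|+r)^2}r\Big).\tag{11}$$
Since $c_\perp\cdot\Delta=|\Delta|\,c_\perp\cdot(e-n)$ and $|\psi(n,b)-\psi(b)|\le|n-e|\,\mathbb E|X|$, it follows that
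$$\mathbb E_t\delta=\beta\big(\psi(b)+O(\zeta)\big),\qquad\mathbb E_t\delta^2\le C_1\beta v.\tag{12}$$
Similarly, (6), the identity $\nabla(\varrho^2)\cdot z=2\varrho^2$ and the inequality $\beta_{t+1}\le\beta_t$ give
$$\mathbb E_tv_{t+1}\le(1-2\beta A_t)\,v+C(\beta^2r+\beta^3r^2).\tag{13}$$

Fix $0<\epsilon<\min(1,|\Delta|/2)$, and choose $F\ge0$ with
$$F'(b)=-\psi(b)-\epsilon\arctan b,\qquad\text{so that}\qquad F''=A-\epsilon\eta.$$
Such an $F$ exists because $F'$ has a negative limit at $-\infty$ and a positive limit at $+\infty$. Define
$$V_t=F(b_t)+\tfrac14v_t,\qquad G_t=\psi(b_t)^2+\eta(b_t)\,v_t.$$

**Lemma 2.** *There is $\zeta(\epsilon)\in(0,1]$ such that, whenever $z_t\in\mathcal C$ and $\zeta_t\le\zeta(\epsilon)$,*
$$\mathbb E_tV_{t+1}\le V_t+\beta_t\Big(2\epsilon^2-\frac\epsilon4G_t\Big).\tag{14}$$

*Proof.* Here $o(1)$ denotes a quantity that tends to zero with $\zeta$, uniformly on $\mathcal C$. In particular, $\beta=o(1)$.

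By (4) and the finite second moment, $A(n,b)/\eta(b)$ tends to zero as $|b|\to\infty$, uniformly in $n$. It is therefore bounded and uniformly continuous. Hence $|F''|\le C\eta$, and
$$|A_t-A(b)|=o(1)\,\eta(b),\qquad\sup_{|x|\le C\zeta}|F''(b+x)-F''(b)|=o(1)\,\eta(b).$$

Expand $F(b+\delta)$ to second order. On $\{|X|\le r\}$, we have $|\delta|\le C\beta r\le C\zeta$. There the Taylor remainder is $o(1)\beta\eta v$, and (11) gives
$$\delta^2=\beta v+O\big(\beta^2r(|X|+|b|)+\beta^3r^2\big).$$
On $\{|X|>r\}$, each of $\delta^2$, $\beta v$ and the Taylor remainder is $O(\beta^2|X|^2)$. Since $F'$ and $(1+|b|)\eta(b)$ are bounded, (12) yields
$$\mathbb E_tF(b_{t+1})-F(b)=\beta\Big[F'\psi+\tfrac12\big(A(b)-\epsilon\eta\big)v+o(1)(1+\eta v)\Big].$$

Add one quarter of (13). The terms $\frac12A(b)v$ and $-\frac12A_tv$ cancel up to $o(1)\eta v$, which leaves
$$\mathbb E_tV_{t+1}-V_t\le\beta\Big[-\psi^2-\epsilon\psi\arctan b-\tfrac\epsilon2\eta v+o(1)(1+\eta v)\Big].$$
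Finally, $|\epsilon\psi\arctan b|\le\psi^2/2+\pi^2\epsilon^2/8$ and $\pi^2/8<2$, so (14) holds for small $\zeta$. □

Lemma 2 has two consequences. First, on $\mathcal C$,
$$\tfrac14(\beta_tr_t)^2\le\beta_tV_t\le C\big(\beta_tr_t+(\beta_tr_t)^2\big).$$
By (10), $\liminf\beta_tV_t=0$. Moreover, for large $t$, the inequality $\beta_tV_t<\zeta(\epsilon)^2/16$ implies the hypotheses of Lemma 2, and hence $\mathbb E_t[\beta_{t+1}V_{t+1}]\le\beta_tV_t+2\beta_t^2$. Corollary 1.1 gives $\beta_tV_t\to0$. Therefore $\zeta_t\to0$ almost surely.

Second, let $\sigma$ be the first time $t\ge t_0$ at which the hypotheses of Lemma 2 fail. We now know that $\mathbb P[\sigma<\infty]\to0$ as $t_0\to\infty$. On $\{\sigma>t_0\}$, the value $V_{t_0}$ has a deterministic bound. Summing (14) gives
$$\limsup_{t\to\infty}\ \mathbb E\Big[\frac1{\tau_t}\sum_{t_0\le j<t\wedge\sigma}\beta_jG_j\Big]\le8\epsilon.$$
As $G_j$ does not depend on $\epsilon$, we conclude that
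$$\frac1{\tau_t}\sum_{j<t}\beta_jG_j\to0\quad\text{in probability.}\tag{15}$$

### 3.4 Identification of the Limit

Let $3a>0$ be the least value of $|A(b)|$ over the zeros of $\psi$. We show that, almost surely,
$$\liminf_t\big(|b_t-b^*|+v_t\big)=0\quad\text{for some }b^*\in\mathcal Z.\tag{16}$$

Consider the event on which (16) fails. On it, there is a random $\lambda>0$ such that, for large $t$, $G_t<\lambda$ implies $A_t\le-2a$. Otherwise some subsequence would have $G_t\to0$ and $A_t>-2a$, and along it $(b_t,v_t)$ would accumulate at a point of $\mathcal Z\times\{0\}$.

Choose deterministic times $t_i$ along which (15) holds almost surely, and write $T=\tau_{t_i}$. On our event, the indices $j<t_i$ with $A_j>-2a$ have total weight $\sum\beta_j=o(T)$. By (7) and (8), uniformly in $j\le t_i$,
$$\log Q_j\le-2a\tau_j+o(T),\qquad Q_j|z_j|=N_j|W_j|\le\exp(o(T)).$$
The indices with $\tau_j\ge T/2$ then force
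$$\sum_{j<t_i}\beta_j|A_j|\,\mathbb 1_{[Q_j|z_j|\le\exp(aT/(4d)),\ Q_j\le\exp(-aT/2)]}\to\infty.$$
By (9), this sum has expectation at most $CT\exp(-aT/(4d))$, which tends to zero. Fatou's lemma proves (16).

Now fix $b^*\in\mathcal Z$ and work on the event that (16) holds for this $b^*$. Take $\lambda>0$ so small that $A(b)\ge2a$ for $|b-b^*|\le2\lambda$, and put
$$D(b)=(|b-b^*|-\lambda)_+^2.$$
Suppose that $t$ is large and $|b_t-b^*|\le2\lambda$. Where $D'(b_t)\ne0$, the value $\psi(b_t)$ has the opposite sign and modulus at least $2a\lambda$. Thus (12) gives
$$\mathbb E_tD(b_{t+1})\le D(b_t)+C_1\beta_tv_t.$$
Also $A_t\ge a$, and the last term of (13) is at most $a\beta_tv_t+C'\beta_t^2$. Hence
$$\mathbb E_tv_{t+1}\le(1-a\beta_t)v_t+C'\beta_t^2.$$
Corollary 1.1, applied to $D(b_t)+(C_1/a)v_t$ at level $\lambda^2$, gives $\limsup|b_t-b^*|\le\lambda$. Letting $\lambda\to0$ along a sequence, we obtain $b_t\to b^*$.

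By continuity, $A_t\to A(b^*)>0$ and
$$\frac{f_t}{A_t}\to z^*=\frac{\big(\Delta,\ \mathbb E[Y\operatorname{sgn}(e\cdot X-b^*)X]\big)}{A(b^*)}.$$
By (5) and (6), Corollary 1.2 applies to $z_t$, with weights $\beta_tA_t$, targets $f_t/A_t$, and any closed ball around $z^*$. Hence $z_t\to z^*$. Returning to $\mu_\pm=c\pm u$, we arrive at the first main result.

**Theorem 4.** *Let $\phi$ be Euclidean, let there be one prototype per class, let the distribution be regular, and let Assumption 1 hold. From every initial condition, the iterates (1) converge almost surely. For some possibly random $b^*\in\mathcal Z$, their limit is*
$$\mu_\pm^*=\frac{\mathbb E\big[YX\,\mathbb 1_{[\pm(e\cdot X-b^*)>0]}\big]}{\mathbb E\big[Y\,\mathbb 1_{[\pm(e\cdot X-b^*)>0]}\big]}.$$
*The limiting classifier is $\operatorname{sgn}(e\cdot x-b^*)$, and its error probability is*
$$\frac12-\frac{|\Delta|}{|\mu_+^*-\mu_-^*|}<\frac12.$$

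## 4. NON-CONVERGENCE IN ALL OTHER CASES

We start from well separated clusters, one for each prototype. Adding a small amount of probability mass near the decision boundary will keep the equilibrium in place but destabilize it.

### 4.1 A Family of Distributions

Choose distinct prototypes $\mu_h^\circ$ and weights $m_h>0$ with $\sum_hy_hm_h=0$. Let $q_h$ be a smooth probability density with mean $\mu_h^\circ$, supported in a small ball interior to its cell. Choose finitely many distinct points $x_i\in S$, each having exactly two nearest prototypes, with opposite labels. We write $i\sim h$ when $h$ is one of these two.

The difference of the two divergences, negative label minus positive label, is affine in $x$. Write $x=x_i+x'+sw_i$, where $x'\perp w_i$ and the normal vector $w_i$ is scaled so that this difference equals $s$ at $\mu^\circ$. For $\mu$ near $\mu^\circ$, the boundary near $x_i$ is $s=-\sigma_i(x',\mu)$, with $\sigma_i$ affine in $x'$. Set $\sigma_i(\mu)=\sigma_i(0,\mu)$.

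Let $v_i\in(\mathbb R^d)^k$ have blocks $v_{i,h}=H(\mu_h^\circ)(x_i-\mu_h^\circ)$ for $i\sim h$, and zero blocks otherwise. Implicit differentiation shows that the derivative of $\sigma_i$ at $\mu^\circ$ is the linear form
$$L_i\xi=\sum_hy_h\,v_{i,h}\cdot\xi_h.$$

We use two kinds of smooth, compactly supported, signed cutoff functions:

- $\chi_i(x')$ has small support, and $\int\chi_iP=P(0)$ for every polynomial $P$ of degree at most four. For $d=1$, take $\chi_i=1$.
- $\chi(s)$ is even, equals one near zero, and satisfies $\int_0^\infty s^j\chi(s)\,ds=0$ for $j=0,\dots,3$.

For real parameters $\kappa,\nu_i$ and a small $\iota>0$, let
$$g_i(x)=|w_i|^{-1}\chi_i(x')\,\chi(s/\iota)\,(\kappa+3\nu_is^2).$$
Take a smooth $f\ge\sum_i|g_i|$, compactly supported in $S$ near the points $x_i$, with integral $O(\iota)$ locally uniformly in $\kappa$. Define the class densities by
$$p_\pm\ \propto\ \sum_{y_h=\pm1}m_hq_h+f\pm\tfrac12\sum_ig_i.$$
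The two normalizing constants agree, so $g$ is a positive multiple of $\sum_hy_hm_hq_h+\sum_ig_i$.

Each $g_i$ has zero mass and zero first moment on each side of $s=0$. It therefore contributes to (2) only through the region between the original and the displaced boundary. That contribution is the integral of $\chi_i$ against a polynomial of degree at most four in $x'$. Consequently, near $\mu^\circ$ and up to a positive constant factor, the o.d.e. is exactly
$$\dot\mu_h=H(\mu_h)\Big[m_h(\mu_h^\circ-\mu_h)+\sum_{i\sim h}\int_{-\sigma_i(\mu)}^0(x_i+sw_i-\mu_h)(\kappa+3\nu_is^2)\,ds\Big].\tag{17}$$
The neighborhood in which (17) holds depends on $\iota$, but the formula does not. The point $\mu^\circ$ is an equilibrium, with Jacobian
$$J(\kappa)=-\operatorname{diag}\big(m_hH(\mu_h^\circ)\big)+\kappa\sum_iv_iL_i.\tag{18}$$

**Lemma 3.** *Suppose that $J(\kappa)$ satisfies the spectral hypotheses of Theorem 3 at some $\kappa_c$. For each $\epsilon>0$, the parameters can be chosen so that (2) has a stable cycle along which the error probability is below $\epsilon$ and, for every $h$,*
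$$y_h\int_{S_h}g\,dx>0,\qquad y_h\int_{S_h}d_\phi(x,\mu_h)\,g\,dx>0.\tag{19}$$
*With two prototypes and a single point $x_1$, the error probability is not constant on the cycle.*

*Proof.* The parameter $\nu_i$ contributes $\nu_i\big(L_i(\mu-\mu^\circ)\big)^3v_i+O(|\mu-\mu^\circ|^4)$ to (17). It therefore adds
$$\frac{3\nu_i}\omega\,|L_iq|^2\operatorname{Re}\big[(p^*v_i)(L_iq)\big]$$
to $l_1$. The crossing speed of the critical eigenvalue is $\sum_i\operatorname{Re}[(p^*v_i)(L_iq)]$, which is nonzero. Hence some $\nu_i$ has a nonzero coefficient, and we can arrange that $l_1<0$.

Next choose $\iota$ so small that the error bound and (19) hold near $\mu^\circ$, for $\kappa$ near $\kappa_c$. Then choose $\kappa$ so that the cycle of Theorem 3 lies where these inequalities and (17) hold.

For the last statement, the error is a nonconstant affine function of $\kappa\sigma_1+\nu_1\sigma_1^3$, and $\kappa_c\ne0$ because $J(0)$ is stable. If the error were constant on a small cycle, then $\sigma_1$ would be constant too. Equation (17) would read $\dot\mu_h=m\,H(\mu_h)(\bar\mu_h-\mu_h)$, with constants $m>0$ and $\bar\mu_h$. Then $|\mu_h-\bar\mu_h|$ would decrease strictly unless it were zero, which is impossible on a cycle. □

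### 4.2 The Spectral Condition

Consider first two prototypes, $m_+=m_-=1$, and a single point $x_1$. Write $H_\pm=H(\mu_\pm^\circ)$ and $v_1=(v_+,v_-)$. By (18),
$$\det(\lambda-J(\kappa))=\det(\lambda+H_+)\det(\lambda+H_-)\,\big(1-\kappa T(\lambda)\big),$$
where
$$T(\lambda)=v_+^T(\lambda+H_+)^{-1}v_+-v_-^T(\lambda+H_-)^{-1}v_-.$$
For Euclidean $\phi$, the function $T$ vanishes identically, because $x_1$ is equidistant from the prototypes. In the other cases we will obtain
$$T(\lambda)=\frac{a_1\lambda+a_0}{(\lambda+\lambda_1)(\lambda+\lambda_2)},\qquad a_1\ne0,\qquad\lambda_1\lambda_2>(\lambda_1+\lambda_2)\frac{a_0}{a_1},\tag{20}$$
where $\lambda_1,\lambda_2$ are two of the eigenvalues of $\operatorname{diag}(H_+,H_-)$. The characteristic polynomial is then the product of
$$\lambda^2+(\lambda_1+\lambda_2-\kappa a_1)\lambda+\lambda_1\lambda_2-\kappa a_0\tag{21}$$
and a polynomial with fixed negative roots. Lemma 3 then applies at $\kappa_c=(\lambda_1+\lambda_2)/a_1$.

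*Case 1: $d=1$ and $\phi$ is not Euclidean.* Choose $x_0$ with $\rho=\phi'''(x_0)/\phi''(x_0)\ne0$. Let $H_0=\phi''(x_0)$ and $\mu_\pm^\circ=x_0\pm\delta$, with $\delta>0$ small. The boundary point $x_1$ is the mean of the interval $[\mu_-^\circ,\mu_+^\circ]$ under the weight $\phi''$, so $x_1=x_0+\rho\delta^2/3+O(\delta^3)$. Hence
$$H_\pm=H_0\big(1\pm\rho\delta+O(\delta^2)\big),\qquad\ell_\pm:=|x_1-\mu_\pm^\circ|=\delta\big(1\mp\rho\delta/3+O(\delta^2)\big).$$
With $\lambda_1=H_+$ and $\lambda_2=H_-$, we get
$$a_1=H_+^2\ell_+^2-H_-^2\ell_-^2\sim\tfrac83\rho H_0^2\delta^3,\qquad a_0=H_+H_-(H_+\ell_+^2-H_-\ell_-^2)\sim\tfrac23\rho H_0^3\delta^3.$$
The two sides of the last inequality in (20) tend to $H_0^2$ and $H_0^2/2$. So (20) holds for small $\delta$.

*Case 2: $d\ge2$ and $\phi$ is not Euclidean.* If $H(x)$ were a multiple of the identity at every $x$, then $\partial_j\partial_i^2\phi=\partial_i(\partial_i\partial_j\phi)=0$ for $i\neq j$, and the multiple would be constant. So some $H_0=H(x_0)$ has eigenvalues $\lambda_1\ne\lambda_2$, with orthonormal eigenvectors $e_1,e_2$.

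For the quadratic generator $\phi_0(x)=x^TH_0x/2$, take
$$\mu_\pm^\circ=\pm(e_1/\lambda_1+e_2/\lambda_2),\qquad x_1=e_1-e_2.$$
Then $x_1$ is on the boundary, $v_\pm=(\lambda_1\mp1)e_1-(\lambda_2\pm1)e_2$, and
$$T(\lambda)=-\frac{4\lambda_1}{\lambda+\lambda_1}+\frac{4\lambda_2}{\lambda+\lambda_2}=\frac{4(\lambda_2-\lambda_1)\lambda}{(\lambda+\lambda_1)(\lambda+\lambda_2)}.$$
Thus (20) holds, and Lemma 3 gives a stable cycle for $\phi_0$.

To pass to $\phi$, keep these densities fixed and let
$$\phi_\delta(x)=\delta^{-2}\big[\phi(x_0+\delta x)-\phi(x_0)-\delta\nabla\phi(x_0)\cdot x\big].$$
As $\delta\to0$, $\phi_\delta$ tends to $\phi_0$ in $C^3$ on compact sets, so the fields (2) converge in $C^1$ near the cycle. Being hyperbolic, the cycle persists for small $\delta$, with the properties listed in Lemma 3. The map $x\mapsto x_0+\delta x$ carries algorithm (1) for $\phi_\delta$ exactly to algorithm (1) for $\phi$.

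*Case 3: $H=I$ and $k=3$.* Let $e_1$ be a unit vector. Take prototypes $(-2e_1,0,2e_1)$, labels $(1,-1,1)$, weights $(1,2,1)$, and points $x_1=-e_1$, $x_2=e_1$. On the coordinates along $e_1$, the Jacobian (18) is
$$\begin{pmatrix}\kappa-1&\kappa&0\\-\kappa&-2-2\kappa&-\kappa\\0&\kappa&\kappa-1\end{pmatrix},$$
with characteristic polynomial $(\lambda+1-\kappa)\big(\lambda^2+(3+\kappa)\lambda+2\big)$. Any remaining eigenvalues equal $-1$ or $-2$. Lemma 3 applies at $\kappa_c=-3$.

Case 1 yields one more example. When $\kappa a_1$ slightly exceeds $\lambda_1+\lambda_2$, both roots of (21) have positive real parts, and they are the only eigenvalues. Exchanging $p_+$ and $p_-$ reverses the field (2). The point $\mu^\circ$ then becomes a linearly stable equilibrium with error probability $1-O(\iota)$, while the opposite classifier has error probability $O(\iota)$.

### 4.3 Regularity

It remains to make these distributions regular. Near the cycles and equilibria found above, the cells divide the support by one hyperplane, or by two hyperplanes that do not meet near it. So $\theta$ is smooth there, and mixing in a small amount of smooth mass near the support changes $\theta$ little in $C^1$. All the properties established above survive such a change.

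A first perturbation of this kind makes $\Delta\ne0$, if necessary. Let $b_0$ be the maximum of $e\cdot x$ over the support. Choose smooth densities $f_\pm$ supported nearby in $S\cap\{e\cdot x>b_0\}$, with $f_+$ the translate of $f_-$ by $2\ell e$ for some $\ell>0$. Replace $p_\pm$ by $(1-\gamma)p_\pm+\gamma f_\pm$.

This leaves $e$ unchanged. For $b\le b_0$, the function $\psi$ becomes $(1-\gamma)\psi+\gamma\ell$. For $b\ge b_0$, it is negative when $\gamma$ is small. By Sard's theorem, its zeros are simple for almost every small $\gamma$. Together with Theorem 2, this establishes the second main result.

**Theorem 5.** *Let $\epsilon>0$. Suppose that either $\phi$ is not Euclidean and $k=2$, or $\phi$ is Euclidean and $k=3$.*

*(i) There is a regular distribution, with smooth densities compactly supported in $S$, for which (2) has a stable cycle $\Gamma$. Along $\Gamma$, the error probability is below $\epsilon$ and (19) holds. For $k=2$, the error probability is not constant on $\Gamma$.*

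*(ii) If $d=1$ and $\phi$ is not Euclidean, there is also such a distribution, with Bayes error below $\epsilon$, for which (2) has a linearly stable equilibrium $\Gamma$ with error probability above $1-\epsilon$.*

*In both cases, under Assumption 1, if $\mu^0$ is close enough to $\Gamma$ and $\sum_t\alpha_t^2$ is small enough, then with probability at least $1-\epsilon$ the iterates (1) stay in a compact subset of $S^k$ and their set of limit points is $\Gamma$.*

Each construction fits in an arbitrarily small ball around one point of $S$. Any further prototypes can therefore be placed where they never win. This completes the solution of Problem 1.

**Corollary 5.1.** *Algorithm (1) converges almost surely for every regular distribution, every initial condition and all stepsizes satisfying Assumption 1 if and only if $\phi$ is Euclidean and $k=2$.*

## 5. INITIALIZATION, VARIANTS, AND LIMITATIONS

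In the setting of Theorem 4, convergence needs no careful initialization, projection or relabeling. Prototypes that start on the wrong sides may be driven far from the data, but they return with probability one. When $\mathcal Z$ is a single point, as in Example 1, every run has the same limit.

The limit also shows what the algorithm learns. The prototypes are centroids of the signed density $g$, in agreement with the interpretation of Kohonen (1995). The boundary is always orthogonal to the difference of the class means, and it lies where the two classes have the same mean distance from it. For Gaussian classes with a common covariance matrix, the limit is thus Bayes optimal exactly when $\Delta$ is an eigenvector of that matrix. For any regular distribution, the final error can be read off from the class means and the distance between the prototypes.

Theorem 5 does not affect the conditional statement that iterates which recur to a compact subset of the domain of attraction of a stable equilibrium converge to it. It does rule out a general potential function. The gradient identity in Mavridis and Baras (2020, Eq. (18)) holds with the cells kept fixed, but the terms due to their motion do not cancel between prototypes of opposite labels. This obstacle to a gradient interpretation is also noted by Straat et al. (2020). The inequalities (19) are the population majority-vote condition and the risk-dominance condition of Mavridis and Baras (2020, Eq. (17)). Both hold strictly along the cycles, so neither guarantees convergence.

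For a Mahalanobis divergence there is a simple remedy: select the winner with $d_\phi$, but omit the factor $H$ in (1). The substitution $x\mapsto H^{1/2}x$ turns this variant into the Euclidean algorithm. With two prototypes, Theorem 4 then applies whenever the transformed distribution is regular.

Some nondegeneracy condition is needed in Theorem 4. If $A$ vanishes at every zero of $\psi$, then (6) shows that the o.d.e. has no equilibrium. Equal priors are used throughout. Known unequal priors can be equalized by randomly discarding observations of the larger class, but the algorithm without this correction is not covered. Finally, the distributions of Section 4 are designed for the purpose, and they do not indicate how often cycles occur in applications.

## 6. CONCLUSION

We have determined when LVQ with Bregman divergences converges for two equally likely classes, without assumptions on its trajectory. With the squared Euclidean distance and one prototype per class, it converges from every initial condition, on every regular distribution, to an explicit classifier that is better than chance. Any other smooth divergence, or any additional prototype, permits persistent oscillation, even on nearly separated classes. The choice of divergence, which is immaterial in the local theory, thus decides whether a global theory exists.

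## REFERENCES

Banerjee, A., Merugu, S., Dhillon, I.S., and Ghosh, J. (2005). Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6, 1705–1749.

Baras, J.S. and LaVigna, A. (1991). Convergence of a neural network classifier. In *Advances in Neural Information Processing Systems 3*, 839–845.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, 1–68. Springer.

Biehl, M., Ghosh, A., and Hammer, B. (2007). Dynamics and generalization ability of LVQ algorithms. *Journal of Machine Learning Research*, 8, 323–360.

Borkar, V.S. (2009). *Stochastic Approximation: A Dynamical Systems Viewpoint*. Springer.

Cheung, Y.K. and Piliouras, G. (2019). Vortices instead of equilibria in minmax optimization: Chaos and butterfly effects of online learning in zero-sum games. *arXiv:1905.08396*.

Kohonen, T. (1995). *Self-Organizing Maps*. Springer.

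Kuznetsov, Y.A. (2004). *Elements of Applied Bifurcation Theory*, 3rd edition. Springer.

Lee, J.D., Simchowitz, M., Jordan, M.I., and Recht, B. (2016). Gradient descent only converges to minimizers. In *Conference on Learning Theory*, 1246–1257.

Mavridis, C.N. and Baras, J.S. (2020). Convergence of stochastic vector quantization and learning vector quantization with Bregman divergences. *IFAC-PapersOnLine*, 53(2).

Mwebaze, E., Schneider, P., Schleif, F.M., Aduwo, J.R., Quinn, J.A., Haase, S., Villmann, T., and Biehl, M. (2011). Divergence-based classification in learning vector quantization. *Neurocomputing*, 74(9), 1429–1435.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press.

Ruelle, D. (1996). Positivity of entropy production in nonequilibrium statistical mechanics. *Journal of Statistical Physics*, 85, 1–23.

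So, G., Mahajan, G., and Dasgupta, S. (2022). Convergence of online k-means. In *International Conference on Artificial Intelligence and Statistics*.

Straat, M., Abadi, F., Kan, Z., Göpfert, C., Hammer, B., and Biehl, M. (2020). Supervised learning in the presence of concept drift: A modelling framework. *arXiv:2005.10531*.

Wilson, F.W. (1969). Smoothing derivatives of functions and applications. *Transactions of the American Mathematical Society*, 139, 413–428.
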